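# Policy Splitting without Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the two deterministic policies of a split optimum can be mixed when the mixture parameter cannot be calibrated. The model of a discounted constrained Markov decision process is only known to lie in a fixed set, and one switching rule must meet the budget in expectation throughout that set. For ergodic models, provided some model outside the set makes the budget unattainable, the best error is $\exp(-\exp(\Theta(\sqrt H)))$, where $H$ is the effective horizon. Under a geometric condition, the inner exponent is $(\pi d/\sqrt8+o(1))\sqrt H$, where $d$ is the Fisher-information distance to the nearest such model.

**Keywords:** constrained reinforcement learning, policy splitting, steering, Fisher information

## 1. Introduction

An advertiser usually commits to a budget before knowing how users will respond. The Constrained Markov Decision Process (CMDP) describes such problems, and with one budget its optimum splits into two deterministic policies that differ at one state (Beutler and Ross (1985); Feinberg and Rothblum (2012)). Chen et al. (2020) turn this into a learning method. They first find the pair $\pi_1,\pi_2$, and then search for the $t$ at which $(1-t)\pi_1+t\pi_2$ spends the budget. The pair is typically unchanged by small model errors, whereas $t$ moves with every such error. We therefore ask whether the second stage can be dropped: given the pair and a rough description of the model, how closely can a rule that switches between them meet the budget?

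Two lines of work bear on this question. The first buys accuracy with data. Vaswani et al. (2022) obtain minimax sample bounds of order $\varepsilon^{-2}$, Zhou et al. (2023) identify the randomized decisions and then refine their weights, and Jiang and Ye (2024) obtain an instance-dependent bound of order $1/\varepsilon$, up to logarithms. These guarantees require more data as the tolerance shrinks. The second line concerns long-run average costs. Ross (1989) proposes steering between the two policies according to the spending so far, and Ma and Makowski (1988) show, under a recurrence condition, that steering attains the target exactly. Under discounting, however, early mistakes are never forgotten. Even in a one-state example, a rule that keeps its realized spending within the budget has an error of at least $\exp(-O(H))$, where $H=1/(1-\gamma)$.

In this paper we determine the scale of the best error $\varepsilon_H$ over a fixed uncertainty set. We prove

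$$\frac{\pi d_-}{\sqrt8}\le\liminf_{H\to\infty}\frac{\log\log(1/\varepsilon_H)}{\sqrt H}\le\limsup_{H\to\infty}\frac{\log\log(1/\varepsilon_H)}{\sqrt H}\le\frac{\pi d_+}{\sqrt8}.$$

Here $0<d_-\le d_+$ are two information distances, which coincide under the condition of Corollary 1. Exact steering thus fails under discounting, but only by a doubly exponentially small amount. To our knowledge, neither this scale nor its constant was known.

Several of our tools come from elsewhere. The link between exponentially bounded sampling times and analytic functions is due to Nacu and Peres (2005). The loss of accuracy along a thin complex channel is classical and is explained by Trefethen (2020). Our construction uses wave packets from analytic microlocal analysis (Sjöstrand (1982)) and the Poisson estimator (Beskos et al. (2006)).

Section 2 defines the problem. Section 3 reduces optimality to budget accuracy and proves the limit on accuracy, and Section 4 constructs the matching rules. Sections 5 and 6 cover implementation and an advertising example.

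## 2. Problem Setting

The state and action spaces are finite, the initial distribution is fixed, and $\gamma\in(0,1)$. Each state-action pair has a known finite list of outcomes. An outcome is observed, and it specifies the next state, a reward and a cost in $[0,1]$. Policies may use the history and private randomness. We consider

$$\max_\pi\ \mathcal R(\pi)=(1-\gamma)\mathbb E_\pi\sum_{n\ge0}\gamma^nr_n\quad\text{s.t.}\quad\mathcal C(\pi)=(1-\gamma)\mathbb E_\pi\sum_{n\ge0}\gamma^nc_n\le b.\tag1$$

Fix deterministic stationary policies $\pi_1,\pi_2$ that differ at one state, and let $\mathcal E$ be the set of state-action pairs they use. A *switching rule* is any policy that uses only pairs in $\mathcal E$. Stationary mixtures of $\pi_1,\pi_2$ are switching rules, and so is a random draw among switching rules.

For $e\in\mathcal E$, let $x_e$ list the probabilities of all but one of its outcomes. A *model* is the vector $x=(x_e)\in\mathbb R^D$, with $D\ge1$ and outcome probabilities $p_x(o|e)$. Let $\mathcal X$ be the open set where all these probabilities are positive. We assume that the chains of $\pi_1$ and $\pi_2$ are irreducible and aperiodic on $\mathcal X$.

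Let $\mu_i^x(e)$ be the long-run frequency of $e$ under $\pi_i$, and let $b_i(x)$ be the average cost. Define

$$F=\{x\in\mathcal X:b_1(x)<b<b_2(x)\},\qquad N=\{x\in\mathcal X:(b_1(x)-b)(b_2(x)-b)>0\}.$$

The uncertainty set $U\subset F$ is nonempty, compact and equal to the closure of its interior. With everything except $\gamma$ fixed, we study

$$\varepsilon_H=\inf_{\sigma\text{ switching}}\ \max_{x\in U}|\mathcal C_x(\sigma)-b|.$$

The Fisher information per step of $\pi_i$ is the matrix $I_i(x)$ given by

$$v^\top I_i(x)v=\sum_e\mu_i^x(e)\sum_o\frac{(\partial_vp_x(o|e))^2}{p_x(o|e)}.$$

We measure each direction by the more informative policy, setting $\|v\|_x^2=\max_iv^\top I_i(x)v$. This is a norm, continuous in $x$. Write $\|\cdot\|_x^*$ for its dual, $\operatorname{dist}$ for its path distance in $\mathcal X$, and $|\cdot|$ for the Euclidean norm. Put

$$d_+=\operatorname{dist}(U,N),\qquad d_-=\sup\big\{\ell:\{x:\operatorname{dist}(x,U)\le\ell\}\text{ is a compact subset of }F\big\}.$$

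Then $0<d_-\le d_+$.

Throughout, $w_0=\sqrt{2/H}$, the horizon $H$ is sufficiently large, and $c,C$ are positive constants independent of $H$. We use the following form of the **two-constants theorem** (Ransford (1995)). Let $f$ be holomorphic with $|f|\le M$ on a disc with real center, and let $|f|\le\varepsilon\le M$ on its real diameter. Then $|f|\le M(\varepsilon/M)^\theta$ on the concentric disc of $1-\eta$ times the radius, where $\theta>0$ depends only on $\eta$.

## 3. Lagrangian Reduction and the Limit of Accuracy

We first check that $\varepsilon_H$ governs problem (1), even when other actions are allowed. Let $\mathcal R_x^\star$ be the optimal value, and define the loss $\mathcal L_x(\pi)=\max\{\mathcal R_x^\star-\mathcal R_x(\pi),\ \mathcal C_x(\pi)-b\}$.

**Proposition 1** *Suppose that for each $x\in U$ there is $\lambda\in[1/\Lambda,\Lambda]$ such that, in the Bellman equation for $r-\lambda c$, the pairs in $\mathcal E$ attain the maximum and all others miss it by at least $1/\Lambda$. Then*

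$$\frac{\varepsilon_H}{3\Lambda^2H}\le\inf_\pi\sup_{x\in U}\mathcal L_x(\pi)\le\Lambda\varepsilon_H.$$

**Proof** Let $G\ge0$ be the normalized expected discounted sum of the Bellman gaps under $\pi$. Since $U\subset F$, some initial draw between $\pi_1$ and $\pi_2$ has cost $b$. Telescoping the Bellman equation therefore gives

$$\mathcal R^\star-\mathcal R(\pi)=G-\lambda(\mathcal C(\pi)-b).$$

Switching rules have $G=0$, which proves the upper bound.

For any $\pi$, the identity gives $|\mathcal C(\pi)-b|\le\Lambda\mathcal L$ and $G\le2\Lambda\mathcal L$. Let $\tau$ be the first time $\pi$ selects a pair outside $\mathcal E$, and replace $\pi$ by $\pi_1$ from that time on. The result is a switching rule that does not depend on $x$. Its cost differs from that of $\pi$ by at most $\mathbb E\gamma^\tau\le\Lambda HG$, and the lower bound follows. ∎

The next theorem shows that the models in $N$ limit the accuracy on $U$, although the rule is never evaluated on them.

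**Theorem 1** *If $N\neq\emptyset$, then $\varepsilon_H>0$ for large $H$, and*

$$\limsup_{H\to\infty}H^{-1/2}\log\log(1/\varepsilon_H)\le\pi d_+/\sqrt8.$$

**Proof** Fix $\eta\in(0,1)$. Take a nearly shortest path from the interior of $U$ to the open set $N$, run it at speed below one, and approximate it in $C^1$ by a polynomial. This gives $a>0$, $L\le d_++\eta$ and a polynomial curve $z:[-a,L+a]\to\mathcal X$ of speed at most one, with $z([-a,a])\subset U$ and $z(L)\in N$.

At a real point $u$, write $p=p_{z(u)}$ and $J_e=\sum_o\dot p(o|e)^2/p(o|e)$. Consider the MDP restricted to $\mathcal E$ with reward $J_e$. Its optimal average reward is $\|\dot z(u)\|_{z(u)}^2\le1$. The average-reward optimality equation (Puterman (1994)) supplies a function $k$, bounded uniformly in $u$, such that

$$J_e+\sum_op(o|e)k(s_o)\le1+k(s)$$

for every pair $e\in\mathcal E$ at state $s$. Here $s_o$ is the next state of outcome $o$.

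Now consider the complex model $z(u+i\tau)$. The real parts of its probabilities sum to one and equal $p+O(\tau^2)$. Each modulus exceeds the real part by $\tau^2\dot p^2/(2p)+O(|\tau|^3)$. With $\varphi=1+\tau^2k/2$, we get

$$\sum_o|p_{z(u+i\tau)}(o|e)|\,\varphi(s_o)\le\big(1+\tau^2/2+O(|\tau|^3)\big)\varphi(s).\tag2$$

For $|\tau|\le w_1=(1-\eta)w_0$, the factor on the right, multiplied by $\gamma$, is at most $1-\eta/H$.

For a switching rule $\sigma$, expand $f(\cdot)=\mathcal C_{z(\cdot)}(\sigma)-b$ as a sum over histories and iterate (2). This shows that $f$ is holomorphic on $[-a,L+a]\times[-w_1,w_1]$, with a bound $M\ge1$ independent of $\sigma$ and $H$.

Suppose $\sigma$ has error at most $\varepsilon\in(0,1)$ on $U$, and put $w_2=(1-\eta)w_1$. The two-constants theorem gives $|f(i\tau)|\le M\varepsilon^\theta$ for $|\tau|\le w_2$. The maximum principle on $[0,L+a]\times[-w_2,w_2]$ then gives

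$$\log\frac{|f(u+i\tau)|}{M}\le\theta\log\varepsilon\cdot\cos\frac{\pi\tau}{2w_2}\cdot\frac{\sinh(\pi(L+a-u)/2w_2)}{\sinh(\pi(L+a)/2w_2)}.$$

The restricted MDP has only two deterministic stationary policies, so $\mathcal C_x(\sigma)$ lies between $\mathcal C_x(\pi_1)$ and $\mathcal C_x(\pi_2)$. Since $z(L)\in N$, we have $|f(L)|\ge c$. Evaluating the last display at $L$ yields $\log(1/\varepsilon)\le C\exp(\pi L/2w_2)$. Let $H\to\infty$ and then $\eta\to0$. ∎

## 4. Policy Mixing without a Mixture Parameter

We combine two kinds of rules. A coarse rule matches an analytic target up to a tiny residual, but that residual is controlled only on a smaller complex neighborhood. A fine rule cancels the residual on $U$, and its side effects are controlled on the original neighborhood. The two steps can therefore be repeated indefinitely.

Fix $0<\eta<\ell$ with $\ell+3\eta<d_-$. Put $w=(1+\eta)w_0$ and

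$$K=\{\operatorname{dist}(\cdot,U)\le\ell+2\eta\},\quad V=\{\operatorname{dist}(\cdot,U)<\ell+3\eta\},\quad\mathcal T=\{y+iv:y\in V,\ \|v\|_y<w\}.$$

Let $K_r$ be the open Euclidean $r$-neighborhood of $K$ in $\mathbb C^D$. We call a function *regular* if it is holomorphic and takes real values at real points. The notation $\|g\|_r=\sup_{K_r}|g|$ is used only for functions regular on $K_r$.

### 4.1. Probes and Coarse Mixing

Give each pair $e$ an independent stack of i.i.d. outcomes, whose $j$th entry is revealed at the $j$th visit. Encode that entry by its indicator vector $X_{e,j}$, which has mean $x_e$. We use three facts, valid for small $r$ and uniformly over stationary mixtures.

- **(F1)** If a statistic $Z$ depends on at most $n$ entries, then $\mathbb E_xZ$ is a polynomial in $x$. On $K_r$ it satisfies $|\mathbb E_xZ|\le\exp(Crn)\,\mathbb E_{\operatorname{Re}x}|Z|$, with $C$ independent of $r$. This holds because $|p_x|\le(1+Cr)p_{\operatorname{Re}x}$.
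- **(F2)** On $K_r$, the $n$th power of the transition matrix is within $C\exp(-cn)$ of a holomorphic limit with identical rows. Indeed, some fixed power contracts zero-sum row vectors for $x\in K$, and this persists under small complex perturbations.
- **(F3)** Uniformly on compact subsets of $\mathcal X$, the frequencies of the pairs over $n$ steps miss their stationary values by any fixed amount with probability at most $C\exp(-cn)$ (Glynn and Ormoneit (2002)).

Given $\nu\in(0,1]$, a *probe* of length $T$ is the following rule. It runs a stationary mixture for $T$ steps and computes a statistic $Z\in[-1,1]$. It then runs $\pi_1$ until time $T'=T+\lceil\nu T\rceil$. Finally it commits to $\pi_2$ with probability $(1+Z)/2$, and to $\pi_1$ otherwise.

**Lemma 1** *For $r_0$ small enough, depending on $\nu$, every probe has cost*

$$\mathcal C_x=h_0(x)+\gamma^{T'}A(x)\,\mathbb E_xZ+h_1(x),\qquad\|h_0\|_{r_0}\le C,\quad\|h_1\|_{r_0}\le C\exp(-cT).$$

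*The function $h_0$ does not depend on $Z$, and the regular function $A$ does not depend on the probe. On $K_{r_0}$, we have $A=(b_2-b_1)/2+O(1/H)$ and $h_0=(b_1+b_2)/2+O(T/H)$.*

**Proof** By (F2), the normalized cost $v_i(s)$ of $\pi_i$ from state $s$ is $b_i+O(1/H)$. Let $h_0$ be the cost when $Z=0$. Its estimates follow from (F2).

The remaining cost is $\gamma^{T'}\mathbb E_x[Z\,(v_2-v_1)(s_{T'})]/2$. Let $A$ be the average of $(v_2-v_1)/2$ under the stationary distribution of $\pi_1$. Conditioning at time $T$ and using (F1) and (F2) gives $|h_1|\le C\exp(Cr_0T-c\nu T)$. ∎

We always take $r_0$ small enough that $|A|\ge c$ on $K_{r_0}$.

**Lemma 2** *For every sufficiently small $r_0$ there are $\delta_0,c>0$ and $r\in(0,r_0)$ with the following property. If $\|h-b\|_{r_0}\le\delta_0$, then some switching rule $\sigma$ satisfies $\|\mathcal C(\sigma)-h\|_r\le\exp(-c\sqrt H)$.*

**Proof** Use a probe with the equal mixture, $\nu=1$ and $T=\lceil\sqrt H\rceil$. Put $\alpha=(h-h_0)/(\gamma^{T'}A)$. Since $K\subset F$, taking $r_0$ and $\delta_0$ small ensures $\|\alpha\|_{r_0}\le1-c$. By Cauchy's estimates, the $j$-linear Taylor coefficient $\alpha_j(y)$ has norm at most $R^j$ for $y\in K_{r_0/2}$, with $R$ constant.

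Let $n=\lfloor c_1T\rfloor$, with $c_1$ so small that, by (F3), the probe sees $2n$ entries of every stack except with probability $C\exp(-cT)$. Let $y$ be the empirical model from the first $n$ entries. For $1\le j\le J=\lfloor c_2n\rfloor$, form $j$ disjoint groups of size $\lfloor n/j\rfloor$ from the next $n$ entries. Call their empirical models $y_{j1},\dots,y_{jj}$, and set

$$Z_0=\alpha(y)+\sum_{j=1}^J\alpha_j(y)[y_{j1}-y,\dots,y_{jj}-y].$$

Let $Z=Z_0$ if the entries were seen, $y\in K_{r_0/2}$ and $|Z_0|\le1$. Otherwise let $Z=0$.

Take a real $x\in K_{r_0/4}$ and a small constant $\delta$. For small $c_2$, each average $j^{-1}\sum_l|y_{jl}-x|$ has mean at most $\delta/2$. One entry changes it by $O(1/n)$. By the bounded-differences inequality, all these averages and $|y-x|$ are at most $\delta$, except with probability $C\exp(-cT)$. Here $c$ does not depend on $c_2$. On this event, the AM–GM inequality gives $|Z_0-\alpha(y)|\le\sum_{j\ge1}(2R\delta)^j$, so $|Z_0|\le1$.

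Given $y$ with $|y-x|\le\delta$, the mean of $Z_0$ is the Taylor polynomial, which equals $\alpha(x)+O((R\delta)^J)$. Also $|Z_0|\le C^J$ whenever it is defined. For small $c_2$ we conclude that $|\mathbb E_xZ-\alpha(x)|\le C\exp(-cT)$.

Thus $|\mathcal C(\sigma)-h|\le C\exp(-cT)$ at real points of $K_{r_0/4}$. By (F1), it is at most $C\exp(CrT)$ on $K_{3r}$. Apply the two-constants theorem to the discs $\{x+\tau u:\tau\in\mathbb C,\ |\tau|<2r\}$, with $x\in K_r$ real and $u$ a real unit vector. For small $r$ this proves the claim. ∎

### 4.2. Continuation of a Residual

For $\kappa>0$, $\omega\in\mathbb R^D\setminus\{0\}$ and $u=\omega/|\omega|$, define the wave packet

$$\Phi_\omega(z)=(2\pi)^{-D}(1+i\kappa\,z\cdot u)\exp(i\omega\cdot z-\kappa|\omega|\,z\cdot z),\qquad z\in\mathbb C^D,$$

where the dot product is bilinear. It satisfies

$$|\Phi_\omega(z)|\le(1+\kappa|z|)\exp\big(-\omega\cdot\operatorname{Im}z+\kappa|\omega|(|\operatorname{Im}z|^2-|\operatorname{Re}z|^2)\big).\tag3$$

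**Lemma 3** *Let $f$ be holomorphic on an open set $O$, and let $\beta$ be smooth with compact support in $O\cap\mathbb R^D$. Put $f_\omega(x)=\int\Phi_\omega(x-y)\beta(y)f(y)\,dy$. Then $\int_{|\omega|\le J}f_\omega\,d\omega\to\beta f$ on $\mathbb R^D$ as $J\to\infty$.*

*Let $v$ be a smooth real vector field supported in the interior of $\{\beta=1\}$, with $y-i\tau v(y)\in O$ for $y\in\operatorname{supp}\beta$ and $0\le\tau\le1$. Then*

$$f_\omega(x)=\int\Phi_\omega(x-y+iv(y))\,a(y)\,dy,\qquad a(y)=\beta(y)f(y-iv(y))\det(I-i\nabla v(y)).\tag4$$

**Proof** Differentiating in $J$ and using the divergence theorem verifies that

$$\int_{|\omega|\le J}\Phi_\omega(z)\,d\omega=(2\pi)^{-D}\exp(-\kappa J\,z\cdot z)\int_{|\omega|\le J}\exp(i\omega\cdot z)\,d\omega.$$

The Fourier transform of this kernel at $\xi$ is $\mathbb P(|\xi-\zeta|\le J)$, with $\zeta\sim\mathcal N(0,2\kappa JI)$. It lies in $[0,1]$ and tends to one, so Fourier inversion gives the first claim. Formula (4) is Stokes' theorem for the closed form $\Phi_\omega(x-y)f(y)\,dy$. ∎

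Put $W=(1+2\eta)w$ and $\varepsilon^*=\exp\big(-\exp(\pi(\ell-\eta)/2W)\big)$. The next lemma is the source of the double exponential.

**Lemma 4** *Fix a small $r>0$. If $\|g\|_r\le1$, there is a regular $f$ on $\mathcal T$ with $|f|\le C$ on $\mathcal T$ and $|f-g|\le C\varepsilon^*$ on $U$.*

**Proof** Mollify $\operatorname{dist}(\cdot,U)$ and approximate the result in $C^1$. This gives a real polynomial $\psi$ with $|\psi-\operatorname{dist}(\cdot,U)|\le\eta$ and $\|\nabla\psi(y)\|_y^*\le1+\eta$ on $\overline V$. On $\mathcal T$ we have $|\operatorname{Im}\psi|<W$ and $\operatorname{Re}\psi(y+iv)=\psi(y)+O(w^2)$. Define

$$\chi=1-\exp\left(-\frac{\exp(\pi\ell/2W)}{\cosh(\pi\psi/2W)}\right).$$

The fraction has positive real part on $\mathcal T$. Hence $|\chi|$ is at most $2$ and at most the modulus of the fraction. Above $V\setminus K$ we have $\psi(y)\ge\ell+\eta$, so $|\chi|\le\exp(-c\sqrt H)$ there. On $U$ we have $|\psi|\le\eta$, so $0\le1-\chi\le\varepsilon^*$.

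Apply Lemma 3 to $g$ with $\kappa=1$. Take $\beta=1$ within distance $r/3$ of $K$, with support within $r/2$. Take $v=(r/4)\beta_1u$, where $0\le\beta_1\le1$, $\beta_1=1$ within $r/4$ of $K$, and $\beta_1$ is supported strictly within $r/3$.

For $x\in K$ and any $y$, either $|v(y)|=r/4$ or $|x-y|\ge r/4$. So (3) and (4) give $|g_\omega|\le C\exp(-c|\omega|)$ on the part of $\mathcal T$ above $K$. The undeformed integral gives $|g_\omega|\le C\exp(Cw|\omega|)$ on all of $\mathcal T$. Set

$$f=\int g_\omega\,\chi^{\lceil w|\omega|\rceil}\,d\omega.$$

Above $K$, the integrand is at most $C\exp(-c|\omega|)\,2^{w|\omega|+1}$. Elsewhere it is at most $C\exp((C-c\sqrt H)w|\omega|)$. Both bounds are at most $C\exp(-c|\omega|)$, so $f$ is holomorphic and bounded. Pairing $\omega$ with $-\omega$ shows that it is real at real points. On $U$, use $g=\int g_\omega\,d\omega$ and $0\le1-\chi^n\le n\varepsilon^*$. ∎

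### 4.3. Fine Mixing

We next realize any bounded regular function on $\mathcal T$ as part of a cost. The radius $r_0$ below does not depend on the radius $r$ in Lemma 4.

**Lemma 5** *For every sufficiently small $r_0$ the following holds. If $f$ is regular on $\mathcal T$ with $|f|\le1$, then some switching rule $\sigma$ satisfies*

$$\mathcal C_x(\sigma)=H^{-D-1}A(x)f(x)+h(x)\quad(x\in K),\qquad\|h\|_{r_0}\le C.$$

**Proof** We choose small constants in the order $\nu,\delta,\nu',r_0$, each depending on its predecessors and on $\eta$. Put $\kappa=\nu'/w_0$.

*Step 1: decomposition.* By a partition of unity, there is a smooth field $v_0(y,u)$, for $y\in\overline V$ and $|u|=1$, with $\|v_0\|_y<1$ and $u\cdot v_0\ge(1-\nu)\|u\|_y^*$. Choose cutoffs $\beta,\beta_1$ with values in $[0,1]$ and compact support in $V$, such that $\beta_1=1$ near $K$ and $\beta=1$ near $\operatorname{supp}\beta_1$. Lemma 3 with $v=w\beta_1v_0$ gives, on $K$,

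$$f(x)=\iint a(y,\omega)P(x)\,dy\,d\omega,\qquad P(x)=\Phi_\omega(x-y+iv),\qquad|a|\le C.\tag5$$

The integral converges absolutely by (3), since $\kappa|v|\le C\nu'$.

If $|\omega|<1/\kappa$, then $|P|\le C\kappa$ on $K_{r_0}$. If $\beta_1(y)<1$, then $y$ is separated from $K$, and $|P|\le C\kappa\exp(-c\kappa|\omega|)$ on $K_{r_0}$. These two parts of (5) therefore extend holomorphically to $K_{r_0}$ with bound $C\kappa$. From now on fix $(y,\omega)$ outside them, so that

$$|\omega|\ge1/\kappa,\qquad\omega\cdot v\ge(1-\nu)(1+\eta)w_0\|\omega\|_y^*.\tag6$$

*Step 2: an estimator of $P$.* Let $I_\theta=(1-\theta)I_1(y)+\theta I_2(y)$. The minimax theorem gives

$$(\|\omega\|_y^*)^2=\min_{0\le\theta\le1}\ \sup_{z\in\mathbb R^D}\,(2\omega\cdot z-z^\top I_\theta z).$$

Take the smallest minimizer and replace it by $(\theta+\nu/2)/(1+\nu)$. Then $Q(\xi)=\xi^\top I_\theta^{-1}\xi$ satisfies

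$$(\|\omega\|_y^*)^2\le Q(\omega)\le(1+\nu)(\|\omega\|_y^*)^2.$$

The numbers $m_e=(1-\theta)\mu_1^y(e)+\theta\mu_2^y(e)\ge c\nu$ satisfy the balance equations. They are therefore the frequencies, under $y$, of a stationary mixture. Since the inverse of the multinomial information is the covariance matrix,

$$Q(\xi)=\sum_em_e^{-1}\,\mathbb E_y\big(\xi_e\cdot(X_{e,1}-y_e)\big)^2.$$

Set $L=\sqrt{Q(\omega)}/w_0$, $T=\lceil(1+3\nu)L\rceil$ and $n=\lceil\kappa|\omega|\rceil$. Then $n$ is comparable to $\nu'L$, and $n\le\nu m_eL$ for small $\nu'$. Draw independent $N_e\sim\operatorname{Poisson}(m_eL)$, and put

$$Y_\xi=\prod_e\prod_{j=n+1}^{n+N_e}\left(1+\frac{i\,\xi_e\cdot(X_{e,j}-y_e)}{m_eL}\right),\qquad\text{so that}\quad\mathbb E_xY_\xi=\exp(i\xi\cdot(x-y)).$$

Let $\zeta\sim\mathcal N(0,2\kappa|\omega|I)$ and $\xi=\omega-2\kappa|\omega|v+\zeta$. The Gaussian characteristic function gives $P(x)=\mathbb E_\zeta[\varrho\exp(i\xi\cdot(x-y))]$, where

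$$\varrho=(2\pi)^{-D}\exp(-\omega\cdot v+\kappa|\omega||v|^2)\Big(1-\kappa v\cdot u+\frac{\zeta\cdot u}{2|\omega|}\Big).$$

Hence $Y=\mathbb E_\zeta[\varrho Y_\xi]$ has mean $P(x)$.

Run the stationary mixture for $T$ steps. Let $\Gamma$ be the event that the empirical model of the first $n$ entries is within $2\delta$ of $y$. Let $G$ be the event that, for every $e$:

- the first $n+N_e$ entries are seen by time $T$;
- each outcome $o$ occurs at most $(1+\nu)m_eL\,p_y(o|e)$ times among the $N_e$ entries used in $Y$.

The statistic $\widehat Y=Y\mathbf 1_{\Gamma\cap G}$ can be computed at time $T$.

*Step 3: size.* On $G$, the inequality $|1+it|\le\exp(t^2/2)$ gives $|Y_\xi|\le\exp((1+\nu)Q(\xi)/2L)$. For small $\nu'$,

$$Q(\xi)\le(1+2\nu)Q(\omega)+C|\zeta|^2,\qquad\kappa|\omega||v|^2\le\nu w_0\|\omega\|_y^*,$$

with $C$ independent of $\nu'$. The variance of $\zeta$ is $O(\nu'L)$, so we may also arrange $\mathbb E_\zeta\exp(C|\zeta|^2/L)\le2$. The last factor of $\varrho$ has root mean square at most $C\kappa$.

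Our choice of $L$ balances the size of the estimator against the discount:

$$\frac{Q(\omega)}{2L}=\frac LH=\frac{w_0\sqrt{Q(\omega)}}2.$$

By the Cauchy–Schwarz inequality, with absolute constants in $O(\nu)$,

$$|\widehat Y|\le M:=C\kappa\exp\big(-\omega\cdot v+(\tfrac12+O(\nu))w_0\|\omega\|_y^*\big),\qquad\gamma^{-T'}\le C\exp\big((\tfrac12+O(\nu))w_0\|\omega\|_y^*\big).$$

For $\nu$ small relative to $\eta$, (6) gives $M\gamma^{-T'}\le C\kappa\exp(-\eta w_0\|\omega\|_y^*/2)$. Therefore

$$\iint|a|\,M\gamma^{-T'}\,dy\,d\omega\le CH^{(D+1)/2}\le H^{D+1}.\tag7$$

*Step 4: bias.* Since $Y$ is independent of $\Gamma$,

$$P(x)-\mathbb E_x\widehat Y=P(x)\,\mathbb P_x(\Gamma^c)+\mathbb E_x[Y\mathbf 1_{\Gamma\setminus G}].\tag8$$

We bound both terms for $x\in K_{r_0}$. Write $x'=\operatorname{Re}x$. The constants in the exponents below do not depend on $r_0$.

By (3) and (F1), the first term is at most

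$$C\kappa\exp\big(Cr_0n-\kappa|\omega||x'-y|^2\big)\,\mathbb P_{x'}(\Gamma^c).$$

If $|x'-y|\le\delta$, Hoeffding's inequality bounds the probability by $C\exp(-cn)$. Otherwise the Gaussian factor supplies the same decay. For small $r_0$, the term is at most $C\kappa\exp(-cL)$.

For the second term, we first show that $\mathbb P_{x'}(\Gamma\setminus G)\le C\exp(-cL)$. If $|x'-y|\ge3\delta$, this is Hoeffding's inequality for $\Gamma$. Otherwise, for small $\delta$, the outcome counts are Poisson with means at most $(1+\nu/2)m_eL\,p_y(o|e)$. They obey the bounds in $G$ except with exponentially small probability. In that case $n+N_e\le(1+2\nu)m_eL$, and (F3) shows that these entries are seen by time $T$, again with exponentially small failure probability.

We always have $|Y_\xi|^2\le(1+C|\xi|^2/L^2)^{S}$, where $S=\sum_eN_e$ is Poisson with mean $L$. Given the $N_e$, the second term involves at most $C(L+S)$ entries. Apply (F1), the Cauchy–Schwarz inequality and the Poisson generating function. The term is at most

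$$C\kappa\exp(-cL+Cr_0L)\big(\mathbb E_\zeta\exp(C|\xi|^2/L)\big)^{1/2}\le C\kappa\exp(-cL+Cr_0L+CL/H).$$

For small $r_0$, (8) is thus holomorphic on $K_{r_0}$ and bounded by $C\kappa\exp(-cL)$. Its integral against $|a|\,dy\,d\omega$ is at most $C\kappa$.

*Step 5: the rule.* Draw $(y,\omega)$ with density $H^{-D-1}|a|M\gamma^{-T'}$, which has total mass at most one by (7). Run the corresponding probe with $Z=\operatorname{Re}(a\widehat Y)/(|a|M)$. With the remaining probability, run $\pi_1$.

By Lemma 1, the cost on $K$ is a bounded regular function plus

$$H^{-D-1}A(x)\operatorname{Re}\iint a\,\mathbb E_x\widehat Y\,dy\,d\omega.$$

By Steps 1 and 4, the integral equals $f$ plus a holomorphic function $k$ bounded by $C\kappa$ on $K_{r_0}$. The real part of $k$ has the regular extension $(k(x)+\overline{k(\bar x)})/2$. Since $\kappa\le H$, the lemma follows. ∎

### 4.4. The Mixing Procedure

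Fix $r_0$ for which Lemmas 2 and 5 both hold, and take $r,\delta_0$ from Lemma 2. Let $C_1$ bound the continuations that Lemma 4 gives for $g/A$ when $\|g\|_r\le1$. Choose a constant $q\in(0,1)$ so small that $\|(b-qh)/(1-q)-b\|_{r_0}\le\delta_0$ for every remainder $h$ in Lemma 5. Put $\tau=qH^{-D-1}/C_1$.

> **Algorithm 1: Telescoping Mixture**
>
> **Initialize:** $g_0=0$ and $J=\lceil1/\varepsilon^*\rceil$.
>
> **For** $j=0,\dots,J-1$:
> 1. Continue $g_j/A$ to $f_j$ by Lemma 4.
> 2. Apply Lemma 5 to $f_j/C_1$, obtaining a rule $\sigma_j'$ with remainder $h_j$.
> 3. Apply Lemma 2 to $(b-qh_j)/(1-q)$, obtaining a rule $\sigma_j''$.
> 4. Set $g_{j+1}=\big(b-qh_j-(1-q)\mathcal C(\sigma_j'')\big)/\tau$.
>
> **Output:** the rule that draws $j$ uniformly, then follows $\sigma_j'$ with probability $q$ and $\sigma_j''$ otherwise.

**Theorem 2** *For large $H$, the output of Algorithm 1 has error at most $\varepsilon^*$ on $U$. Consequently*

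$$\liminf_{H\to\infty}H^{-1/2}\log\log(1/\varepsilon_H)\ge\pi d_-/\sqrt8.$$

**Proof** If $\|g_j\|_r\le1$, then Lemma 2 gives $\|g_{j+1}\|_r\le\exp(-c\sqrt H)/\tau\le1$. Every step is therefore defined. On $U$,

$$q\,\mathcal C(\sigma_j')+(1-q)\,\mathcal C(\sigma_j'')-b=\tau(Af_j-g_{j+1})=\tau(g_j-g_{j+1})+O(\tau\varepsilon^*).$$

The average over $j$ telescopes, leaving an error of at most $\tau(1/J+C\varepsilon^*)\le\varepsilon^*$. Finally,

$$\frac{\log\log(1/\varepsilon^*)}{\sqrt H}=\frac{\pi(\ell-\eta)}{\sqrt8\,(1+\eta)(1+2\eta)}.$$

Let $\eta\to0$ and $\ell\to d_-$. ∎

**Corollary 1** *If $N\ne\emptyset$, then $\varepsilon_H=\exp(-\exp(\Theta(\sqrt H)))$. If, in addition, the set $\{\operatorname{dist}(\cdot,U)\le d_+\}$ is compact and $b_1<b_2$ on it, then*

$$\varepsilon_H=\exp\Big(-\exp\big((\pi d_+/\sqrt8+o(1))\sqrt H\big)\Big).$$

**Proof** The first claim combines Theorems 1 and 2. For the second we show that $d_-=d_+$.

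The open set $\{\operatorname{dist}(\cdot,U)<d_+\}$ misses $N$, so $b_1\le b\le b_2$ on it. By the Markov chain tree formula, $b_i-b$ is a positive function times a polynomial that is affine in each coordinate. This polynomial is harmonic, and it is nonzero on $U$. It therefore cannot have a local extremum at one of its zeros. Both inequalities are thus strict, and every smaller closed neighborhood of $U$ is a compact subset of $F$. ∎

## 5. Discussion and Implementation

**Strict Feasibility.** The cost of $\pi_1$ is at most $b-c$ throughout $U$. Playing $\pi_1$ with probability $O(\varepsilon^*)$, and the output of Algorithm 1 otherwise, therefore gives a rule that is feasible for every model in $U$. Under Proposition 1, its reward is within $O(\Lambda\varepsilon^*)$ of the optimum of each model. If $\Lambda$ grows at most polynomially in $H$, Corollary 1 also describes the best loss over all policies.

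**Role of Data.** Samples are needed only to choose the pair and a confidence set $U$ on which that pair is Lagrangian-optimal. This set does not have to shrink as $H$ grows. All further adjustment takes place within the trajectory being controlled.

**Limitations.** Algorithm 1 is an existence proof. It mixes a very large number of rules, and we do not track how large $H$ must be. When $d_-<d_+$, for instance because the boundary of $\mathcal X$ is nearer than $N$, we obtain the scale but not the constant. The analysis also needs recurrence, so it does not cover campaigns that end in an absorbing state.

## 6. An Advertising Example

Consider a single state. Policy $\pi_1$ does not advertise and has no reward or cost. Policy $\pi_2$ advertises and receives a click with unknown probability $x$. A click has unit reward and unit cost, so Proposition 1 applies with $\Lambda=1$. Let $U=[x_-,x_+]$, where $0<b<x_-<x_+\le1/2$.

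Here $b_1=0$, $b_2=x$, $N=(0,b)$ and $\|v\|_x^2=v^2/(x(1-x))$. Hence

$$d_+=2\big(\arcsin\sqrt{x_-}-\arcsin\sqrt b\big)<\pi/2.$$

The distance from $U$ to the endpoint $x=1$ is at least $\pi/2$, so the sharp form of Corollary 1 applies. Table 1 compares three classes of rules.

| Class of rules | Best worst-case error on $U$ |
|---|---|
| Stationary mixture, or one initial coin | $b\,(x_+-x_-)/(x_++x_-)$ |
| Realized spending never exceeds the budget | at least $(b/2)(1-x_-)^{\lceil H\log(2/b)\rceil}$ |
| All switching rules | $\exp\big(-\exp((\pi d_+/\sqrt8+o(1))\sqrt H)\big)$ |

Table 1: Budget accuracy in the pay-per-click model.

The first row minimizes $\max_U|tx-b|$ over $t$. For the second, a trajectory with no click in its first $\lceil H\log(2/b)\rceil$ steps spends at most $b/2$, and no other trajectory may compensate. For $U=[1/4,1/2]$ and $b=\sin^2(\pi/12)\approx0.067$, the constant in the last row is $\pi^2/(6\sqrt8)\approx0.58$.

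## 7. Conclusion

Once the split pair of an ergodic CMDP is known, feedback within a trajectory can replace the calibration of the mixture parameter, up to an error that is doubly exponentially small in $\sqrt H$. That error cannot be removed if some model makes the budget unattainable. Under the condition of Corollary 1, its size is set by the information distance to the nearest such model. Efficient rules with this accuracy, and the constant when $d_-<d_+$, remain open.
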